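# The Communication Cost of Distributed Inferencing in Boltzmann Machines: An Entropy Formula and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many bits the nodes of a sensor network must exchange to compute the posterior of a given Boltzmann machine. An obvious lower bound is the number of bits needed to name the answer, that is, the metric entropy of the set of possible posteriors. The paper shows that this bound is attained, up to logarithmic factors and a rescaling of the accuracy, for every machine that satisfies Dobrushin's condition and in which each hidden variable is coupled to boundedly many nodes. The algorithm is deterministic and runs on any connected network. It computes exact and mean-field posteriors alike.

The paper also locates the boundary of this phenomenon. For coupling strength $\beta$, marginals can be computed at the entropy cost whenever the permitted error exceeds half the largest root of $\rho=\tanh(\beta\rho)$. For every smaller error, there are machines whose posteriors have logarithmic entropy and which require almost linear communication.

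## 1 Introduction

In applications such as target localization and sensor calibration, the evidence about a set of hidden variables is spread over the nodes of a network. Combining it costs communication, and communication drains the batteries of the nodes.

Mukherjee and Kargupta [1] posed the problem of computing the posterior of a Boltzmann machine at every node with as little communication as possible. Their algorithm, VIDE, computes one distributed average for each of the $H$ hidden variables and then solves the mean-field equations locally. Its cost grows linearly with $H$, even when the posterior could be described in $O(\log H)$ bits. This leaves two questions. What does inferencing in a given machine really cost? And does the variational approximation lower that cost?

Let $K(\delta)$ be the number of bits needed to name the posterior to resolution $\delta$. Let $B(\varepsilon)$ be the least number of bits per node needed to compute it with error $\varepsilon$. Suppose that the network has $m$ nodes, and that each hidden variable receives contributions of size at most $M$ from at most $\Delta$ of them. If the coupling strength $\beta$ among the hidden variables is below 1, we prove that

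$$\tfrac12K(3\varepsilon)\;\le\;B(\varepsilon)\;\le\;O\!\left(\Delta^2\,(K(\delta)+1)\,\log^2\frac{mHM}{\delta}\right),\qquad \delta=\frac{(1-\beta)\varepsilon}{330}.$$

This holds for each individual machine and each connected network. Beyond $K$, the size of the network and the number of hidden variables enter only through logarithms. It follows that exact and variational inferencing have the same cost, up to the losses in this formula.

For arbitrary $\beta$, let $\rho(\beta)$ be the largest root of $\rho=\tanh(\beta\rho)$, which is zero for $\beta\le1$. A bound of the same form holds for computing all marginals with any error above $\rho(\beta)/2$. For any error below $\rho(\beta)/2$, the cost can be exponentially larger than $K$.

Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 collects the background. Section 5 describes the algorithm, which Section 6 analyzes. Section 7 shows that the threshold is sharp, and Section 8 concludes.

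## 2 Motivation and Problem Definition

Consider *cued detection*. One node runs $H$ detectors with outputs $x_1,\dots,x_H$, one for each candidate location. A second node observes a cue of $\log H$ bits that names a location. Hidden variable $i$ says that the target is at location $i$. Its log-odds are $\lambda(x_i-\frac12-\mathrm{dist}(\text{cue},i))$, where dist is the Hamming distance and $\lambda$ is large. There are essentially $H+1$ posteriors, although the weight matrix has rank $H$ and every detector matters. Here the remedy is clear: the second node should speak first.

The remedy is less clear if the locations are the vertices of a graph, one node narrows the target down to a clique, and the other narrows it down to an independent set. Again at most one location survives, but now both nodes hold long descriptions. A general machine may have few posteriors for reasons that are much harder to see. We want an algorithm that exploits this fact whatever the reason.

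Let the network be a connected graph on $m\ge2$ nodes. Node $r$ observes $x_r$ in a finite set $X_r$. This may be one visible variable, a block of them, or nothing. Every $x\in X=X_1\times\dots\times X_m$ is a possible input. The desired answer $A(x)$ is a distribution of the hidden vector $z\in\{-1,1\}^H$, either the exact posterior or its mean-field approximation.

We compare distributions in the metric

$$d(P,P')=\min_{\text{couplings of }P,P'}\ \max_i\ \Pr[z_i\ne z_i'].$$

If $d(P,P')\le\varepsilon$, then the probabilities of any event involving $t$ hidden variables differ by at most $t\varepsilon$. For product distributions, such as the output of VIDE, $d$ is exactly the largest error in a marginal probability.

A protocol follows a fixed schedule of one-bit transmissions along links, so silence carries no information. All nodes know the model and the network. Local computation is not charged.

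**Optimal Inferencing Problem.** Determine $B(\varepsilon)$, the least total number of bits, divided by $m$, in a deterministic protocol after which every node outputs a distribution within distance $\varepsilon$ of $A(x)$, for every $x\in X$.

**Entropy of the Posteriors.** Let $K(\delta)$ be the base-2 logarithm of the least number of $d$-balls of radius $\delta$ that cover $\{A(x):x\in X\}$.

## 3 Related Work

Paskin, Guestrin and McFadden [2] organize exact inferencing in a sensor network around a junction tree, with message sizes governed by its separators. Ihler, Fisher and Willsky [3] study how errors in messages propagate. VIDE [1] sends $H$ numbers per update. Information-theoretic limits are known for distributed averages and linear functions of random sources [4,5,6]. These works do not relate the cost of a nonlinear inference to the number of its possible answers.

The closest results come from communication complexity. Aho, Ullman and Yannakakis [7] turn short certificates into deterministic protocols, and Dolev and Feder [8] do so for many parties. Yannakakis [9] solves the clique versus independent set problem of Section 2 with $O(\log^2H)$ bits. Karchmer et al. [10] extend this to problems with few witnesses. A theorem of Lovász and Saks [11] implies that two parties can test whether their subsets of $[H]$ intersect with $O(k\log H)$ bits, provided only $2^k$ different intersections can occur. Fontes et al. [12] study models of communication for functions with long outputs.

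Our algorithm borrows from [7,9,11] the idea that some party can always eliminate many possibilities. It borrows the halving rule from online learning [13]. Mistake bounds have been used for distributed learning [14], but there a party can recognize a counterexample by itself. In our problem no single node can do so, and no short certificate for the whole answer is given in advance.

Our stability argument is Dobrushin's coupling [15], with the nonlinearity retained. The lower bound uses the two phases of a gadget to simulate a spin, as in Sly's hardness theorem [16]. Complete-graph gadgets of the kind we need appear in hardness proofs for Ising models [17,18]. Feng and Yin [19] relate correlation decay to the number of *rounds* needed for distributed inferencing, with no limit on message length.

To our knowledge, the following contributions are new.

- Any number of functions, each determined by a few bits from a few nodes, can be computed simultaneously at a cost nearly linear in the metric entropy of their joint range (Theorem 6.1).
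- For $\beta\le1$, the entropy of the posteriors characterizes the cost of both exact and variational inferencing (Theorem 6.6).
- For every $\beta$, the error $\rho(\beta)/2$ is the threshold for computing marginals at the entropy cost (Theorems 6.4 and 7.1).

## 4 Background

### 4.1 The Halving Technique

All vector norms in this paper are maximum norms. Suppose an unknown $g\in\mathbb R^H$ lies within $\gamma$ of a member of a finite set $\mathcal F$. Predict each coordinate by its median over $\mathcal F$. If someone reveals a coordinate where the prediction is wrong by more than $\gamma$, at least half of $\mathcal F$ is ruled out. Thus $\log_2|\mathcal F|$ corrections suffice.

In a network, the difficulty is to find the wrong coordinate. This search resembles set disjointness, for which we shall use the following result.

**Disjointness bound [20,21].** Two parties holding subsets of $[N]$ need $\Omega(N)$ bits to decide whether the subsets intersect, even with shared randomness and error probability $1/3$.

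### 4.2 Boltzmann Machine

Given the evidence, the hidden variables of a Boltzmann machine have the law

$$P_u(z)\propto\exp\Big(\sum_{i<j}J_{ij}z_iz_j+\sum_iu_iz_i\Big),\qquad u_i=u_i(x)=b_i+\sum_{r\in S_i}a_{ir}(x_r).$$

Here $J$ is symmetric with zero diagonal, and $S_i$ is the set of nodes whose observations are coupled to $z_i$. The functions $a_{ir}$ may be arbitrary. In the $\{0,1\}$ notation of [1], $J_{ij}=\theta_{i,j}/4$, and $u_i$ is $\theta^c_{i0}/2$ plus a known constant.

We assume

$$|S_i|\le\Delta,\qquad |a_{ir}|\le M,\qquad \sum_j|J_{ij}|\le\beta\quad\text{for all }i,$$

where $1\le\Delta\le m$ and $M\ge1$. Dobrushin's condition, in the form used here, is $\beta<1$. Restricted Boltzmann machines have $\beta=0$.

Write $s_i=\tanh u_i$, and let $J_i$ be row $i$ of $J$. Define

$$\psi(s,w)=\tanh(\operatorname{artanh}s+w)=\frac{s+\tanh w}{1+s\tanh w}.$$

The conditional mean of $z_i$, given the other hidden variables, is $\psi(s_i,J_i\cdot z)$. Differentiation gives

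$$e^{-2\beta}\le\frac{\partial\psi}{\partial s}\le e^{2\beta}\qquad(|s|\le1,\ |w|\le\beta).\tag{1}$$

### 4.3 Variational Mean-Field Approximation

Let $h(\mu)$ be the entropy, in nats, of a $\pm1$ variable with mean $\mu$. The mean-field approximation $Q_u$ is the product distribution whose means maximize

$$F(\mu)=\sum_{i<j}J_{ij}\mu_i\mu_j+\sum_iu_i\mu_i+\sum_ih(\mu_i).$$

Ties may be broken by any fixed rule. Every maximizer is interior and satisfies

$$\mu_i=\psi(s_i,J_i\cdot\mu).\tag{2}$$

The corresponding sum in [1] is printed over $j>i$. We use the stationarity condition, which involves all $j\neq i$.

*Exact* inferencing has the answer $A(x)=P_{u(x)}$. *Variational* inferencing has the answer $A(x)=Q_{u(x)}$.

## 5 Output-Sensitive Inferencing in Networks (OSIN)

Fix $\varepsilon$ with $\rho(\beta)<\varepsilon\le1$, so that $\varepsilon>\tanh(\beta\varepsilon)$. Put

$$\delta=\frac{\varepsilon-\tanh(\beta\varepsilon)}{3(1+\beta)e^{4\beta}},\qquad L=2(1+\beta)e^{2\beta},\qquad\gamma=(L+\tfrac12)\delta.\tag{3}$$

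Node $r$ rounds $a_{ir}(x_r)$ to the nearest multiple of $\delta/\Delta$. The result is a *symbol* $c_{ir}(x_r)$ with at most $q=\lceil2M\Delta/\delta\rceil+2$ possible values. Let $c_i(x)=(c_{ir}(x_r))_{r\in S_i}$ and

$$g_i(x)=\tanh\Big(b_i+\sum_{r\in S_i}c_{ir}(x_r)\Big).$$

Then $\|g(x)-s(x)\|\le\delta/2$. We also write $g_i(c)$ for the value of $g_i$ when $c_i(x)=c$. Let $\mathcal F\subset\mathbb R^H$ be a smallest set such that every $g(x)$ is within $\gamma$ of a member of $\mathcal F$.

The nodes do not search for a correction to the halving rule. They keep track of *all* the correction sequences that are still possible, and give the longer ones more weight.

**Scenarios.** A *reading* is a pair $(i,c)$, where $c$ is a possible value of $c_i$. For a sequence $\sigma$ of readings, define

$$X_\sigma=\{y\in X:\ c_i(y)=c\text{ for all }(i,c)\in\sigma\},$$
$$\mathcal F_\sigma=\{f\in\mathcal F:\ |f_i-g_i(c)|\le\gamma\text{ for all }(i,c)\in\sigma\}.$$

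The set $X_\sigma$ is a *box*, that is, a product of subsets of the $X_r$. If it is nonempty, so is $\mathcal F_\sigma$. In that case, fix a median $\mathrm{med}_i(\sigma)$ of the numbers $f_i$, $f\in\mathcal F_\sigma$. A reading $(i,c)$ *surprises* $\sigma$ if $|g_i(c)-\mathrm{med}_i(\sigma)|>\gamma$.

*Scenarios* form a tree whose root is the empty sequence. The children of a scenario $\sigma$ are the sequences $\sigma'$ that append to $\sigma$ a reading that surprises it and have $X_{\sigma'}\ne\emptyset$. A scenario of length $\ell$ has weight $4^\ell$.

**Announcements.** An *announcement* by node $r$ is a triple $(r,i,c_{ir}(x_r))$ with $r\in S_i$. Let $R$ be the box of inputs consistent with the announcements broadcast so far. A scenario is *live* if $X_\sigma\cap R\ne\emptyset$. Let $W$ be the total weight of the live scenarios.

An announcement is *useful* if broadcasting it would reduce $W$ by at least $W/(4\Delta)$. A node can test its own announcements for usefulness without communicating.

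**Algorithm 1** OSIN for node $r$

```
Input:  the observation x_r; the model; a rooted spanning tree.
Output: a distribution of z, and an estimate of every marginal.

 1: R <- X
 2: loop
 3:    Collect one message from each child in the spanning tree.
 4:    Send the parent one useful announcement (own or received),
       or "none" if there is no such announcement.
 5:    The root selects a message in the same way and broadcasts
       it down the tree.
 6:    If that message is "none", leave the loop.
       Otherwise restrict R by the announcement.
 7: end loop
 8: For each i, let e_i be a weighted median of med_i(sigma)
    over the live scenarios sigma.
 9: Y <- { y in X : ||s(y) - e|| <= (L+1) delta }
10: return A(y) for the first y in Y, and, for each i, the midpoint
    of the range of Pr[z_i = 1] over the distributions A(y), y in Y.
```

Lines 1–8 form the communication phase. Lines 9–10 are purely local. To obtain a fixed schedule, the loop is padded with idle rounds up to the bound proved next.

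## 6 Analysis

We first analyze the communication phase. We then relate errors in the vector $s$ to errors in the posterior, in both directions. Finally we compare the resulting cost with that of an arbitrary protocol.

### 6.1 Error and Cost of the Communication Phase

This part makes no use of the Boltzmann machine.

**Theorem 6.1** *For each $i\in[H]$, let $g_i(x)$ be any real function of symbols $c_{ir}(x_r)$, $r\in S_i$, where $|S_i|\le\Delta$ and each symbol takes at most $q\ge2$ values. Suppose that every $g(x)$, $x\in X$, is within $\gamma\ge0$ of a member of a set $\mathcal F$ of size at most $2^k$. Then lines 1–8 give all nodes the same vector $e$, with $\|e-g(x)\|\le\gamma$. Each link of the spanning tree carries*

$$O\big(\Delta\,(k+1)\,(\log H+\Delta\log q)\,\log(mHq)\big)\ \text{bits}.$$

**Proof** We begin with the cost. If $(i,c)$ surprises $\sigma$, then all $f\in\mathcal F_\sigma$ with $|f_i-g_i(c)|\le\gamma$ have $f_i$ strictly on one side of $\mathrm{med}_i(\sigma)$. Passing to a child therefore at least halves $|\mathcal F_\sigma|$, and no scenario is longer than $k$.

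There are at most $Hq^\Delta$ readings, so initially $W\le2(4Hq^\Delta)^k$. The true input always lies in $R$. Hence the empty scenario stays live, and $W\ge1$. Every round except the last multiplies $W$ by at most $1-1/(4\Delta)$. The number of rounds is thus at most

$$1+4\Delta\big(\ln2+k\ln(4Hq^\Delta)\big).$$

In each round, a link carries two messages of $O(\log(mHq))$ bits.

For the error, consider the last round, and suppose that $g_i(x)>e_i+\gamma$ for some $i$. The case $g_i(x)<e_i-\gamma$ is symmetric. We exhibit a useful announcement.

Live scenarios of total weight at least $W/2$ have $\mathrm{med}_i(\sigma)\le e_i$. The true reading $(i,c_i(x))$ surprises all of them.

The live scenarios that have a live child weigh at most $W/4$ in total. Indeed, choose one live child for each. These children are distinct, and each weighs four times as much as its parent.

Consequently, live scenarios of total weight at least $W/4$ are surprised by the true reading and have no live child. For such a scenario $\sigma$,

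$$X_\sigma\cap R\cap\{y:\ c_i(y)=c_i(x)\}=\emptyset,$$

since otherwise appending the true reading would give a live child.

Now $X_\sigma\cap R$ is a nonempty box, and the last set imposes a separate condition on each coordinate $r\in S_i$. So for some $r\in S_i$, no $y_r$ in the $r$-th factor of $X_\sigma\cap R$ satisfies $c_{ir}(y_r)=c_{ir}(x_r)$. The single announcement $(r,i,c_{ir}(x_r))$ then eliminates $\sigma$.

There are at most $\Delta$ choices of $r$. One of them eliminates weight at least $W/(4\Delta)$, and its announcement is useful. The root would then not have broadcast "none", a contradiction. $\square$

### 6.2 Error in the Posterior

In the next two theorems, $A$ and $A'$ are either $P_u$ and $P_{u'}$, or $Q_u$ and $Q_{u'}$. The vectors $s$ and $s'$ correspond to $u$ and $u'$.

**Theorem 6.2** *For every $\beta$, we have $\|s-s'\|\le L\,d(A,A')$.*

**Proof** In the exact case, take a coupling $(z,z')$ that attains $d=d(A,A')$. We have $\mathbb Ez_i=\mathbb E\psi(s_i,J_i\cdot z)$, and likewise for $z'$. Since $\psi$ is 1-Lipschitz in its second argument,

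$$\big|\mathbb E[\psi(s_i,J_i\cdot z)-\psi(s_i',J_i\cdot z)]\big|\le|\mathbb Ez_i-\mathbb Ez_i'|+\mathbb E|J_i\cdot(z-z')|\le2(1+\beta)d.$$

By (1), the expression in square brackets has a constant sign and has absolute value at least $e^{-2\beta}|s_i-s_i'|$. This gives the claim.

In the variational case, replace $z,z'$ by $\mu,\mu'$, and use (2) together with $\|\mu-\mu'\|=2d$. $\square$

The converse direction is where the threshold appears.

**Theorem 6.3** *Let $\varepsilon>\rho(\beta)$. If $\|s-s'\|\le2e^{-2\beta}(\varepsilon-\tanh(\beta\varepsilon))$, then $d(A,A')\le\varepsilon$.*

**Proof** Put $\eta=\varepsilon-\tanh(\beta\varepsilon)>0$. For real $a\ge b$,

$$\frac{\tanh a-\tanh b}{2}=\frac{\sinh(a-b)}{\cosh(a+b)+\cosh(a-b)}\le\tanh\frac{a-b}2.$$

Together with (1), this gives, for $|w|,|w'|\le\beta$,

$$\tfrac12|\psi(s_i,w)-\psi(s_i',w')|\le\eta+\tanh\frac{|w-w'|}2.\tag{4}$$

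In the exact case, run two Gibbs samplers together. At each step, choose a common uniform index $i$. Resample $z_i$ and $z_i'$ from their conditional laws under $P_u$ and $P_{u'}$, making them agree as often as possible.

This finite chain has a stationary law. Each component is an irreducible Gibbs sampler, so the stationary law is a coupling of $P_u$ and $P_{u'}$. Under it, let $p_i=\Pr[z_i\ne z_i']$ and $p=\max_ip_i$. Stationarity, (4), and the concavity of $\tanh$ on $[0,\infty)$ yield

$$p_i=\tfrac12\mathbb E|\psi(s_i,J_i\cdot z)-\psi(s_i',J_i\cdot z')|\le\eta+\tanh\Big(\sum_j|J_{ij}|p_j\Big)\le\eta+\tanh(\beta p).$$

In the variational case, (2) and (4) give the same bound for $p_i=|\mu_i-\mu_i'|/2$.

In both cases $d(A,A')\le p$ and $p-\tanh(\beta p)\le\eta$. The function $t-\tanh(\beta t)$ is convex on $[0,\infty)$, vanishes at $0$, and equals $\eta$ at $\varepsilon$. If $p>\varepsilon$, its value at $p$ would be at least $p\eta/\varepsilon>\eta$. Hence $p\le\varepsilon$. $\square$

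We now combine the three theorems.

**Theorem 6.4** *Let $\rho(\beta)<\varepsilon\le1$, and let $\delta$ be as in (3). For both exact and variational inferencing, OSIN gives every node a distribution within $\varepsilon$ of $A(x)$, and every marginal probability of $A(x)$ within $\varepsilon/2$. Each link of the spanning tree carries*

$$O\!\left(\Delta^2\,(K(\delta)+1)\,\log^2\frac{mHM}{\delta}\right)\ \text{bits}.$$

*For either task, $K$ may be taken to be the entropy of either family of answers.*

**Proof** Cover the chosen family by $2^{K(\delta)}$ balls of radius $\delta$, and consider the inputs whose answers lie in one ball. By Theorem 6.2, their vectors $s(x)$ form a set of diameter at most $2L\delta$. The coordinatewise midpoint of this set is within $L\delta$ of each $s(x)$, and hence within $\gamma$ of each $g(x)$. Therefore $|\mathcal F|\le2^{K(\delta)}$, and Theorem 6.1 gives the cost.

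Theorem 6.1 also gives $\|e-s(x)\|\le\gamma+\delta/2=(L+1)\delta$, so $x\in Y$. Since $L+1\le3(1+\beta)e^{2\beta}$, any $y,y'\in Y$ satisfy

$$\|s(y)-s(y')\|\le2(L+1)\delta\le2e^{-2\beta}(\varepsilon-\tanh(\beta\varepsilon)).$$

By Theorem 6.3, the set $\{A(y):y\in Y\}$ has diameter at most $\varepsilon$. Each of its members is thus within $\varepsilon$ of $A(x)$. Each marginal probability ranges within an interval of length $\varepsilon$, so the midpoint of its range has error at most $\varepsilon/2$. $\square$

### 6.3 Energy Analysis

As in [1], we take energy to be proportional to the amount transmitted. The following lower bound uses standard arguments.

**Theorem 6.5** *In any deterministic protocol with error $\varepsilon$, every node sends or receives at least $K(3\varepsilon)$ bits in total. If a randomized protocol lets node $r$ achieve error $\varepsilon$ with probability $2/3$ on every input, then that node receives at least $K(2\varepsilon)-\log_2|X_r|-1$ bits.*

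**Proof** Fix the bits on the links of node $r$. The inputs that produce them form a product $U\times U'$, where $U\subseteq X_r$ and $U'$ is a set of inputs of the other nodes. On this product, the output of node $r$ is a function $O(a)$ of $a\in U$. The output of some other fixed node is a function $O'(b)$ of $b\in U'$.

Choose $b_0\in U'$. For every $(a,b)\in U\times U'$, consecutive members of the list

$$A(a,b),\quad O(a),\quad A(a,b_0),\quad O'(b_0)$$

are within $\varepsilon$ of each other. So each bit string accounts for answers in a single ball of radius $3\varepsilon$, which proves the first claim.

For the second, take a maximal set of answers at pairwise distances greater than $2\varepsilon$, with one input for each. It has at least $2^{K(2\varepsilon)}$ members. For some fixing of the random bits, node $r$ is correct on two thirds of these inputs, and its outputs on them are distinct. If it receives $t$ bits, it has at most $2^t|X_r|$ outputs. $\square$

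**Theorem 6.6** *Let $\beta\le1$ and $0<\varepsilon\le1$, and put $\delta_0=\max\{(1-\beta)\varepsilon,\ \varepsilon^3/5\}/330$. On every connected network, for both exact and variational inferencing,*

$$\tfrac12K(3\varepsilon)\le B(\varepsilon)\le O\!\left(\Delta^2\,(K(\delta_0)+1)\,\log^2\frac{mHM}{\delta_0}\right).$$

*Moreover,*

$$B_{\rm exact}(\varepsilon)\le O\!\left(\Delta^2\,\big(B_{\rm var}(\delta_0/3)+1\big)\,\log^2\frac{mHM}{\delta_0}\right),$$

*and the same holds with the two tasks exchanged.*

**Proof** Summing Theorem 6.5 over the nodes counts each bit twice. This gives the lower bound.

For $\beta,\varepsilon\le1$, we have $\tanh(\beta\varepsilon)\le\beta\varepsilon$ and $\tanh(\beta\varepsilon)\le\tanh\varepsilon\le\varepsilon-\varepsilon^3/5$. Also $3(1+\beta)e^{4\beta}<330$. Hence $\delta\ge\delta_0$, and the upper bound follows from Theorem 6.4.

For the last claim, apply Theorem 6.4 to one task with the entropy of the other, and then use $K(\delta_0)\le2B(\delta_0/3)$. $\square$

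Thus, for $\beta\le1$ and small $\Delta$, the variational approximation saves computation but essentially no communication.

## 7 Strongly Coupled Machines

Theorem 6.4 computes marginals with any error above $\rho(\beta)/2$. This section shows that the constant cannot be lowered, even for two nodes and even with randomization.

**Theorem 7.1** *Fix $\beta>1$ and $0<\varepsilon<\rho(\beta)/2$. There are constants $c_0,C_0>0$ with the following property. Let $N$ be a sufficiently large power of two, and let $N^{-1/2}\le\zeta\le c_0/\log N$. Then there is a Boltzmann machine on two nodes, each holding $N$ binary visible variables, with coupling strength at most $\beta$, with $M=1$, and with $H=\Theta(N\zeta^{-2}\log N)$, such that, for both exact and variational inferencing:*

*(a) $K(\delta)=O(\delta^{-1}\log N)$ whenever $C_0\zeta\le\delta\le1$;*

*(b) every randomized protocol that lets a node estimate one designated marginal probability within $\varepsilon$, with probability $2/3$ on every input, uses $\Omega(N)$ bits.*

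With $\zeta=c_0/\log N$, the entropy is $O(\log H)$ at every fixed resolution, while the cost is $\Omega(H/\log^3H)$. Smaller values of $\zeta$ show that the entropy bound fails even at polynomially fine resolution.

### 7.1 Construction

Implied constants in this section depend only on $\beta$ and $\varepsilon$. By continuity, choose $\alpha\in(1,\beta)$ with $\rho_0=\rho(\alpha)>2\varepsilon$.

The function $\varphi(y)=\alpha y^2/2+h(y)$ on $[-1,1]$ is maximized exactly at $\pm\rho_0$. Its second derivative there is $\alpha-1/(1-\rho_0^2)<0$. Hence, for some $c_1>0$,

$$\varphi(\rho_0)-\varphi(y)\ge c_1(|y|-\rho_0)^2.\tag{5}$$

Take a complete binary tree with $N$ leaves and $D=\log_2(2N)$ levels. The two nodes hold bits $x_{1,\ell}$ and $x_{2,\ell}$ for each leaf $\ell$. We regard them as two sets of leaves.

A *pattern* $w$ assigns 0 (off) or 1 (on) to each vertex. Write $|w|$ for the number of vertices that are on. An internal vertex $v$ with children $v',v''$ has *defect* $\epsilon_v=w_v-w_{v'}-w_{v''}$. Define

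$$G(w)=-3\sum_{v\text{ internal}}\epsilon_v^2+\sum_{\ell\text{ leaf}}(2x_{1,\ell}+2x_{2,\ell}-3)\,w_\ell.$$

A pattern is *valid* if all its defects vanish. The valid patterns are the zero pattern and the $N$ root-to-leaf paths. We have $G(0)=0$. A path has $G=1$ if its leaf lies in both sets, and $G\le-1$ otherwise.

Make $G$ multilinear by replacing each $w_v^2$ with $w_v$. Substitute $w_v=(1+y_v/\rho_0)/2$, and call the result $\tilde G(y)$. The terms that contain $y_v$ involve at most five variables and have bounded coefficients. So there is a constant $C_1$ such that, for $y$ with all coordinates in $[-1,1]$:

- **(G1)** Changing one coordinate changes $\tilde G$ by at most $C_1$.
- **(G2)** The change in $\tilde G$ caused by negating $y_v$ is a $C_1$-Lipschitz function of at most five coordinates.

Put $\kappa=c_1\zeta^2/(C_1+1)$. Let $n$ be the least odd integer with $\tau=\kappa n\ge20D$. Replace each vertex $v$ by a block of $n$ hidden variables, and let $y_v$ be their average. The posterior of the machine is

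$$P(z)\propto\exp\Big(\frac{\alpha n}2\sum_vy_v^2+\tau\,\tilde G(y)\Big).$$

The exponent is quadratic in the hidden and visible variables, so this is a Boltzmann machine. Couplings within a block equal $\alpha/n$. Each block is coupled to at most four others, with couplings $O(\kappa/n)$. For large $N$, the coupling strength is at most $\alpha+O(\kappa)\le\beta$. Each node contributes at most $\kappa/\rho_0\le1$ to any field. Finally, $H=(2N-1)n$ has the stated order.

### 7.2 Proof of Theorem 7.1

A block is *on* if its average is positive. In this way each configuration has a pattern. A block is *good* if $\big||y_v|-\rho_0\big|\le\zeta$. Let $\Pi_w$ be the product distribution with all means in block $v$ equal to $\rho_0(2w_v-1)$. Steps 1–4 treat the exact posterior.

**Step 1: blocks are good.** Condition on the pattern and on all blocks except $v$. The number of configurations of a block with a feasible average $y$ lies between $e^{nh(y)}/(n+1)$ and $e^{nh(y)}$.

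Ignore the factor $e^{\tau\tilde G}$ for the moment. By (5), the configurations that are not good have total weight at most $(n+1)e^{n\varphi(\rho_0)-c_1\zeta^2n}$. Those with the feasible average nearest to $\rho_0(2w_v-1)$ have weight at least $e^{n\varphi(\rho_0)-O(1)}/(n+1)$.

By (G1), the ignored factor changes the ratio by at most $e^{C_1\tau}$. Since $c_1\zeta^2n=(C_1+1)\tau$ and $n=O(N\log N)$, block $v$ fails to be good with conditional probability $O(n^2e^{-\tau})=O(1/N)$.

**Step 2: the law of the pattern follows $G$.** Let $Z(w)$ be the total weight of the configurations with pattern $w$, and put $\Gamma(w)=\tau^{-1}\ln(Z(w)/Z(0))$.

Suppose $w$ and $w'$ differ only at $v$. Negating block $v$ is a bijection between their configurations, and it preserves every $y_u^2$. By Step 1, given $w$, the blocks involved in (G2) are all good with probability at least $1/2$. Hence

$$\frac{Z(w')}{Z(w)}\ge\tfrac12\exp\big(\tau(G(w')-G(w)-C_1\zeta)\big).$$

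The same holds with $w$ and $w'$ exchanged. Thus switching one vertex changes $\Gamma-G$ by at most $C_1\zeta+(\ln2)/\tau$. If $c_0$ is small, this is at most $1/(6D)$. Therefore

$$|\Gamma(w)-G(w)|\le\frac{|w|}{6D}.\tag{6}$$

**Step 3: the root decides disjointness.** Let $w$ be invalid, with $t=\sum_v|\epsilon_v|\ge1$. The number of leaves that are on equals $w_{\rm root}-\sum_v\epsilon_v\le1+t$. So $G(w)\le-3t+(1+t)\le-t$.

From any vertex that is on, descend through children that are on for as long as possible. The descent ends at a leaf that is on or at a vertex of defect 1. There are at most $1+2t\le3t$ such endpoints, so $|w|\le3Dt$. By (6),

$$\Gamma(w)\le-t/2.\tag{7}$$

A pattern is determined by its defects and its values at the leaves. So at most $(2N)^t(N+1)^{t+1}\le2^{3Dt}$ patterns have a given $t$. The probability of an invalid pattern is therefore at most $\sum_{t\ge1}2^{3Dt}e^{-10Dt}=O(1/N)$.

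A path has $|w|=D$. By (6), it satisfies

$$\Gamma(w)\ge\tfrac56\ \text{ if its leaf lies in both sets},\qquad\Gamma(w)\le-\tfrac56\ \text{ otherwise}.\tag{8}$$

If the sets are disjoint, all paths together have probability at most $Ne^{-5\tau/6}$. If the sets intersect, the zero pattern has probability at most $e^{-5\tau/6}$. So, with probability $1-O(1/N)$, the root is on exactly when the sets intersect.

**Step 4: the posteriors have small entropy.** Draw $z$ from $P$, let $w$ be its pattern, and draw $z'$ from $\Pi_w$. Within each block, sort both vectors and apply a common uniformly random permutation. This preserves both laws, because they are invariant under permutations within blocks.

For $i$ in block $v$, we now have

$$\Pr[z_i\ne z_i']=\tfrac12\mathbb E|y_v-y_v'|=O(\zeta+1/N+n^{-1/2})=O(\zeta).$$

Let $\pi$ be the law of the pattern conditioned on validity. By Step 3,

$$d\Big(P,\ \sum_w\pi(w)\Pi_w\Big)=O(\zeta).\tag{9}$$

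By (9) and Step 3, a variable in the root block has marginal probability $(1\pm\rho_0)/2+O(\zeta)$, with the plus sign exactly when the sets intersect. Since $\rho_0>2\varepsilon$, an estimate within $\varepsilon$ decides disjointness for large $N$. The disjointness bound gives (b).

For (a), order the valid patterns with zero first and the paths from left to right. Each vertex is on for an interval of this order. Put $T=\lceil4/\delta\rceil$, and round the cumulative distribution function of $\pi$ down to multiples of $1/T$. Call the resulting law $\pi'$.

Under the quantile coupling of $\pi$ and $\pi'$, membership in a given interval differs with probability at most $2/T\le\delta/2$. Given two patterns, couple their product distributions to agree on every block where the patterns agree. The mixtures defined by $\pi$ and $\pi'$ are then within $\delta/2$.

There are at most $(N+1)^T$ possible laws $\pi'$. For large $C_0$, the error in (9) is at most $\delta/2$. This proves (a).

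**Step 5: the variational answer.** Let $\mu$ maximize $F$, and let $y_v$ now denote the average of $\mu$ over block $v$. Since $\tilde G$ is multilinear, up to an additive constant we have

$$F(\mu)=\sum_v\Phi_v+\tau\tilde G(y),\qquad\Phi_v=\frac\alpha n\sum_{\substack{i<j\\ i,j\in v}}\mu_i\mu_j+\sum_{i\in v}h(\mu_i).$$

Concavity of $h$ gives $\Phi_v\le n\varphi(y_v)$. Setting all the means in the block to $\rho_0$ gives $\Phi_v\ge n\varphi(\rho_0)-\alpha/2$. If a block were not good, this replacement would increase $F$ by at least

$$c_1\zeta^2n-\alpha/2-C_1\tau=\tau-\alpha/2>0.$$

So every block is good. For $i$ in block $v$, equation (2) reads $\mu_i=\tanh(\alpha y_v+O(\kappa+1/n))$. Hence the variational answer is within $O(\zeta)$ of $\Pi_{w^*}$, where $w^*$ is the pattern of $\mu$.

For any pattern $w$, let $\mu^w$ be obtained from $\mu$ by negating the blocks on which $w$ differs from $w^*$. Negation preserves each $\Phi_v$ and keeps every block good. By (G2), the function $\Gamma(w)=\tau^{-1}(F(\mu^w)-F(\mu^0))$ satisfies (6), and therefore also (7) and (8).

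The pattern $w^*$ maximizes this function. So it is the zero pattern if the sets are disjoint, and a path otherwise. Part (b) follows as before. Part (a) holds with $K(\delta)\le\log_2(N+1)$. $\square$

### 7.3 Remarks

Some logarithmic overhead in Theorem 6.4 is unavoidable, even for $\beta=0$ and two nodes. Let the observations be a clique and an independent set, as in Section 2. Put $u_i=M(\mathbf 1[i\in x_1]+\mathbf 1[i\in x_2]-\frac32)$. For fixed $\delta$ and a large constant $M$, we have $K(\delta)\le\log_2(H+1)$. However, Göös, Pitassi and Watson [22] give graphs on which deciding deterministically whether the two sets meet takes $(\log H)^{2-o(1)}$ bits.

It is also essential that $K$ counts the answers to *all* inputs in $X$. The disjointness bound persists under the promise that the sets share at most one element [21], although only $H+1$ answers then occur.

## 8 Conclusion and Future Work

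For weakly coupled Boltzmann machines in which each hidden variable is coupled to few nodes, computing the posterior in a network costs about as much as announcing it. This holds for each machine and each topology, and for exact and variational inferencing alike. For stronger coupling, marginals can be obtained at this cost down to the error $\rho(\beta)/2$, and in general no further.

The results have several limits.

- OSIN may need exponential local computation, so it establishes a communication bound and is not yet a practical replacement for VIDE.
- The factor $\Delta^2$ has not been optimized. The bound gives nothing new when every hidden variable is coupled to every node of a large network of one-bit sensors.
- The upper and lower bounds use the entropy at different resolutions, whose ratio is constant for fixed $\beta<1$.
- The boundary case $\varepsilon=\rho(\beta)/2$ is not settled.

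It would also be useful to know whether a similar characterization holds for total variation distance.
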